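# How Much Can a Simulator Certify? The Discounted Reach-Avoid Value as a Certified Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. introduced a time-discounted reach-avoid value function $V_\gamma$, whose sign identifies the reach-avoid set, and a Lipschitz certificate for balls of initial states. We ask what the magnitude of $V_\gamma$ means, and whether more simulation can improve that certificate. We consider $n$-dimensional systems with finitely many inputs and with Euclidean distances as margins. The verifier has $N$ simulator calls and a Lipschitz bound $L$ that exceeds the true constant $\ell$. Nominal rollouts certify the radius $V_{1/L}$. Suppose that one plan of horizon $T$ must serve the whole ball, that $\ell$ and $L$ are fixed, and that $T\log(4NT)=o(n)$. We prove that on every affine system no verifier gains more than a factor $1+o(1)$. On nonlinear systems the largest possible gain is asymptotically $L/\sqrt{L^2-\ell^2}$. For convex targets, a weaker bound holds under arbitrary feedback. Finally, for $1/L<\gamma<1/\ell$, certifying the radius $V_\gamma$ takes $\sin^{-n}\big(\arcsin\frac1{\gamma L}-\arcsin\frac\ell L\big)$ calls per transition in the worst case, up to factors polynomial in $n$.

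**Index Terms:** Reachability, verification, query complexity.

## I. Introduction

Before a learned controller is deployed on a robot, we would like a proof that it completes its task safely from every state compatible with the current state estimate. For reach-avoid (RA) tasks, this means certifying that a whole ball of initial states can be steered to a target without violating constraints. Often the dynamics are available only through a simulator and a Lipschitz bound.

Li et al. [1] proposed a framework with two parts. The first is a value function $V_\gamma$ that is positive exactly on the RA set, for every discount factor $\gamma\in(0,1)$. The second certifies a ball by enclosing its trajectories in a tube around a nominal rollout. With only a Lipschitz bound $L$, the radius of this tube grows like $L^t$.

If the true Lipschitz constant is $\ell<L$, the tube is too wide by a factor of at least $(L/\ell)^t$. One would expect additional simulator calls to reveal this slack and recover much of it.

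In this work, we show that in high dimension this takes exponentially many calls, even for linear systems. The limit is set by the value function itself, so the two parts of [1] describe the same quantity. Our results use finite input sets, distances as margins, and $\ell<L$. Specifically:

1) We show that $V_{1/L}(x)$ is the radius given by the Lipschitz certificate under the best plan. When the horizon $T$ and the number of calls $N$ satisfy $T\log(4NT)=o(n)$, this radius is asymptotically optimal among plan-based certificates for every affine system, target and constraint set. For nonlinear systems we find the sharp constant by which it can be improved (Section IV).

2) We show that for convex targets, arbitrary feedback does not remove the obstruction. For fixed $\gamma\in(1/L,\min\{1,1/\ell\})$, control set and effective horizon, exceeding a constant multiple of $V_\gamma(x)$ takes exponentially many calls (Section V).

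3) We give a procedure that certifies the radius $V_\gamma(x)$ for any $\gamma\in(1/L,1/\ell)$. We prove that its number of calls has the optimal exponential rate in the worst case (Section VI).

## II. Related Works

**Discounting in reachability learning.** Discounting is used in [2], [3] to make the Bellman equation contractive. The value function of [1] is contractive and also has the exact sign. For a continuous-time counterpart, [4] describes the role of the discount as numerical, and [5] studies its effect on the soundness and flatness of safety values. We relate the discount to a simulation budget.

**Verification from simulations.** Certifying a neighbourhood from one trajectory is an established idea [6], [7]. Our Proposition 1 is a rearrangement of the version in [1]. Other methods combine many samples with a Lipschitz bound [8], [9], or replace the tube of [1] by a probabilistic one [10]. As in data informativity [11], we call a property certified when it holds for every model consistent with the data.

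**Lower bounds.** The closest results concern sampling-based reachability. Dietrich et al. [12] use Lipschitz bumps to show that zero-error guarantees need exponentially many samples. Liu et al. [13] prove minimax bounds for estimating reachable sets from independent samples, with upper and lower exponential bases that differ by a factor of four. These results exhibit hard instances. Our Theorems 1–3 apply to each system in their class, allow any placement of the calls, and bound the radius that remains certifiable. Our Theorem 4 has matching bases. Instance-dependent bounds are known for certified Lipschitz optimization [14], [15], where no dynamics are iterated.

Our proofs borrow two ideas. Hiding a perturbation in unexplored directions comes from oracle lower bounds in optimization [16], [17]. Storing the norm lost by a contraction in extra coordinates is the isometric dilation of Sz.-Nagy [18].

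## III. Problem Formulation

We consider the dynamics
$$x_{t+1}=f_{a_t}(x_t),\qquad x_t\in\mathbb R^n,\qquad a_t=(u_t,d_t)\in\mathcal U\times\mathcal D,$$
with finite sets of controls $\mathcal U$ and disturbances $\mathcal D$. We write $|\cdot|$ for the Euclidean norm and $B(x,\varepsilon)$ for an open ball. Each $f_a$ is $\ell$-Lipschitz. The verifier knows only a bound $L>\ell$, and we put
$$\sigma:=1-\ell^2/L^2\in(0,1].$$

The target set $\mathcal T$ and the constraint set $\mathcal C$ are open and known. The margins are
$$r(x):=\operatorname{dist}(x,\mathbb R^n\setminus\mathcal T),\qquad c(x):=\operatorname{dist}(x,\mathbb R^n\setminus\mathcal C).$$
As in [1], we assume they are bounded, and we let $\bar c:=\sup c$.

A *plan* of horizon $T$ is a rule that, given the past disturbances, either selects a control or stops. It must stop by stage $T$. A *branch* is an input sequence $a_0,\dots,a_{t-1}$ after which the plan stops. A plan has at most $E_T:=\sum_{t=1}^T|\mathcal D|^t$ transitions. When $|\mathcal D|=1$, it is a control sequence with an arrival time, as in the certificates of [1].

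A plan *succeeds* from a state if, on every branch, the trajectory stays in $\mathcal C$ and ends in $\mathcal T$. The *RA set* $\mathcal R(f)$ consists of the states from which some plan succeeds. This is the usual RA set: from a given state, feedback is a function of the past disturbances, and König's lemma bounds the arrival time.

Let $\bar x_0=x,\bar x_1,\dots,\bar x_t$ be the nominal trajectory of a branch under $f$. For $\gamma>0$, define
$$V_\gamma^T(x):=\max_{\text{plans}}\ \min_{\text{branches}}\ \min\Big\{\gamma^t r(\bar x_t),\ \min_{s\le t}\gamma^s c(\bar x_s)\Big\}.\tag{1}$$
Then $V^0_\gamma=\min\{r,c\}$ and $V_\gamma^{T+1}=B_\gamma[V^T_\gamma]$, where
$$B_\gamma[V](x)=\min\Big\{c(x),\ \max\big\{r(x),\ \gamma\max_u\min_d V(f_{(u,d)}(x))\big\}\Big\}.$$
For $\gamma<1$ this operator is a contraction, and its fixed point is the value function $V_\gamma$ [1, Theorem 1]. Induction on $T$ gives
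$$V_\gamma^T\le V_\gamma\le\max\{V^T_\gamma,\ \gamma^{T+1}\bar c\}.\tag{2}$$
Hence $V_\gamma^T(x)=V_\gamma(x)$ for all large $T$.

A *call* $(z,a)$ to the simulator returns $f_a(z)$. A model $\tilde f$ is *consistent* if every $\tilde f_a$ is $L$-Lipschitz and agrees with all the calls. The *certifiable radius* $\rho_{N,T}(x)$ is the supremum of the $\varepsilon\ge0$ with the following property:

> There are at most $N$ calls and a plan of horizon $T$ such that the plan succeeds from every state in $B(x,\varepsilon)$ under every consistent model.

The calls may be chosen with full knowledge of $f$. Upper bounds on $\rho_{N,T}$ therefore cover adaptive and randomized verifiers, provided they never certify falsely.

**Running example, a drone fleet.** As in [1], model each axis of each drone as a double integrator. With sampling period $0.1$, the state matrix has diagonal blocks $\left(\begin{smallmatrix}1&0.1\\0&1\end{smallmatrix}\right)$, so $\ell\approx1.051$. Suppose the verifier cannot exclude aerodynamic coupling between the drones and knows only $L=1.5$. After $15$ stages its tube is too wide by a factor of at least $(L/\ell)^{15}\approx207$. We ask how much of this factor simulation can recover.

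## IV. The RA Value Function as a Certified Radius

We first relate the Lipschitz certificate to the value function.

**Proposition 1 (Nominal rollouts).** *If $N\ge E_T$, then $\rho_{N,T}(x)\ge V^T_{1/L}(x)$.*

*Proof.* Let $\varepsilon=V^T_{1/L}(x)$. Take a plan attaining (1) and call each of its nominal transitions. Under a consistent model, a trajectory from $B(x,\varepsilon)$ satisfies $|x_s-\bar x_s|<L^s\varepsilon$. By (1), $L^s\varepsilon\le c(\bar x_s)$ along every branch, and $L^t\varepsilon\le r(\bar x_t)$ at its end. ∎

The same argument with $\ell>0$ in place of $L$ shows that the ball of radius $V^T_{1/\ell}(x)$ does lie in $\mathcal R(f)$. The question is whether the verifier can prove it.

### A. Constructing consistent models

Call two transitions $(X,a,Y)$ and $(X',a',Y')$ *compatible* if $a\ne a'$ or $|Y-Y'|\le L|X-X'|$. We regard a call as the transition $(z,a,f_a(z))$.

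**Lemma 1 (Extension).** *If finitely many transitions are compatible with each other and with the calls, then some consistent model satisfies $\tilde f_a(X)=Y$ for all of them.*

*Proof.* Kirszbraun's theorem [19] states that an $L$-Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has an $L$-Lipschitz extension to $\mathbb R^n$. Apply it to each input. ∎

We also use the following bound [20, Lemma 2.2]. If $e$ is uniform on the unit sphere of an $m$-dimensional subspace, then for every vector $\zeta$ and every $\eta\in[0,1)$,
$$\mathbb P\big(\langle e,\zeta\rangle>\eta|\zeta|\big)\le\exp(-m\eta^2/2).\tag{3}$$

For the rest of this section, let $N,T\ge1$ and assume
$$n\ge4T+4,\qquad \delta:=\frac{16\log(4NT)}{\sigma n}<1.\tag{4}$$
Define
$$\hat\gamma:=\frac1{L\sqrt{1-\delta}},\qquad\eta:=\frac{\sqrt{\sigma\delta}}2 .$$

**Lemma 2 (Hidden directions).** *Let $\mathcal H$ be a Euclidean space of dimension at most $T$, and let $F\subset\mathbb R^n$ have at most $2T+2$ elements. Given at most $2NT$ pairs $(h,\zeta)\in\mathcal H\times\mathbb R^n$, there is a linear isometry $J:\mathcal H\to F^\perp$ such that $\langle Jh,\zeta\rangle\le\eta|h||\zeta|$ for every pair.*

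*Proof.* We have $\dim F^\perp\ge n/2\ge T$. Choose $J$ uniformly at random. By (3), each inequality fails with probability at most $\exp(-n\eta^2/4)=1/(4NT)$. A union bound finishes the proof. ∎

Finally, (1) shows that every plan of horizon $T$ has a *weak point*. This is a branch, a stage $t$ on it, and a point $y$ with
$$\hat\gamma^{\,t}\,|y-\bar x_t|\le V^T_{\hat\gamma}(x),\tag{5}$$
such that either $y\notin\mathcal C$, or $t$ is the last stage and $y\notin\mathcal T$. A trajectory that is at $y$ at stage $t$ defeats the plan.

### B. Affine dynamics

The tube of [1] also accounts for an additive disturbance of norm at most $w$. Its radius is $\Delta_t(L)$, where
$$\Delta_0(\lambda):=\varepsilon,\qquad\Delta_{s+1}(\lambda):=\lambda\Delta_s(\lambda)+w.$$
We show that the calls cannot exclude a single point of the slightly thinner tube with $\lambda=L\sqrt{1-\delta}$.

**Theorem 1 (Optimality of the Lipschitz tube).** *Let every $f_a$ be affine, and assume (4).*

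*(a) Fix any $N$ calls, any inputs $a_0,\dots,a_{t-1}$ with $t\le T$, and any $\varepsilon,w\ge0$. For every $y$ with $|y-\bar x_t|\le\Delta_t(1/\hat\gamma)$, there are a consistent model $\tilde f$ and states $X_0,\dots,X_t$ with*
$$|X_0-x|\le\varepsilon,\qquad|X_{s+1}-\tilde f_{a_s}(X_s)|\le w,\qquad X_t=y.$$

*(b) For all target and constraint sets, and every $x$,*
$$\rho_{N,T}(x)\le V^T_{\hat\gamma}(x)\le(1-\delta)^{-T/2}\,V^T_{1/L}(x).$$

*Proof.* Let $LM_s$ be the linear part of $f_{a_s}$, so that $\|M_s\|^2\le1-\sigma$. Put $D_s=(I-M_sM_s^\top)^{1/2}$. For all $\zeta,q\in\mathbb R^n$, the cross terms cancel in
$$|\zeta+M_s^\top q|^2-|M_s\zeta+q|^2=|\zeta|^2-|M_s\zeta|^2-|D_sq|^2\ \ge\ \sigma|\zeta|^2-|D_sq|^2.\tag{6}$$

*Backward construction.* We split the deviation from $\bar x_s$ into a visible part $p_s\in\mathbb R^n$ and a hidden part $h_s$. The hidden part is a finitely supported sequence of vectors in $\mathbb R^n$, with the Euclidean norm. Write $(v,h)$ for the sequence obtained by placing $v$ in front of $h$, and let $R_s^2=|p_s|^2+|h_s|^2$.

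Start from $p_t=y-\bar x_t$ and $h_t=0$. For $s=t-1,\dots,0$, choose $\theta_s\in[0,1]$ with $\theta_sR_{s+1}=\max\{R_{s+1}-w,0\}$, and set
$$q_s=\frac{\theta_s}{L}p_{s+1},\qquad k_s=\frac{\theta_s}Lh_{s+1},\qquad p_s=M_s^\top q_s,\qquad h_s=\frac{(D_sq_s,\,k_s)}{\sqrt{1-\delta}}.\tag{7}$$
Since $|M_s^\top q_s|^2+|D_sq_s|^2=|q_s|^2$, we get $R_s\le\hat\gamma\max\{R_{s+1}-w,0\}$. Backward induction gives $R_s\le\Delta_s(1/\hat\gamma)$. In particular, $R_0\le\varepsilon$.

*Embedding.* Apply Lemma 2 with $\mathcal H=\operatorname{span}\{h_0,\dots,h_{t-1}\}$ and $F=\{\bar x_s,p_s:s\le t\}$. For each $s<t$ and each call $(z,a_s)$, put $\zeta=z-\bar x_s$ and include the pairs $(h_s,\zeta)$ and $(k_s,-M_s\zeta)$. Define
$$X_s=\bar x_s+p_s+Jh_s,\qquad Y_s=\bar x_{s+1}+L(q_s+Jk_s).$$
Then $X_t=y$, $|X_0-x|=R_0\le\varepsilon$, and $|X_{s+1}-Y_s|=(1-\theta_s)R_{s+1}\le w$. By Lemma 1, it remains to check compatibility of the transitions $(X_s,a_s,Y_s)$.

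*Compatibility with a call $(z,a_s)$.* By (6) applied to $-\zeta$,
$$\begin{aligned}|X_s-z|^2-\frac{|Y_s-f_{a_s}(z)|^2}{L^2}\ \ge\ &\sigma|\zeta|^2-|D_sq_s|^2+|h_s|^2-|k_s|^2\\&-2\langle Jh_s,\zeta\rangle+2\langle Jk_s,M_s\zeta\rangle .\end{aligned}$$
By (7), $|h_s|^2-|k_s|^2-|D_sq_s|^2=\delta|h_s|^2$, and $|k_s|\le|h_s|$. The right side is therefore at least
$$\sigma|\zeta|^2+\delta|h_s|^2-4\eta|h_s||\zeta|=\big(\sqrt\sigma\,|\zeta|-\sqrt\delta\,|h_s|\big)^2\ge0.\tag{8}$$

*Compatibility of two stages.* Let $a_s=a_{s'}$, so that $M_s=M_{s'}$. Apply (6) with $\zeta=\bar x_s-\bar x_{s'}$ and $q=q_s-q_{s'}$. The range of $J$ is orthogonal to $F$, so
$$|X_s-X_{s'}|^2-\frac{|Y_s-Y_{s'}|^2}{L^2}\ \ge\ |h_s-h_{s'}|^2-|k_s-k_{s'}|^2-|D_sq|^2.$$
By (7), the right side equals $\delta|h_s-h_{s'}|^2\ge0$. This proves (a).

For (b), apply (a) to the weak point (5) of any plan, with $w=0$ and $\varepsilon=V^T_{\hat\gamma}(x)$. The second inequality follows from (1), since $\hat\gamma^s\le(1-\delta)^{-T/2}L^{-s}$ for $s\le T$. ∎

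The constructed model keeps a deviation in directions that the calls have not probed, where it grows at almost the rate $L$. It releases this deviation gradually so as to land exactly on $y$. The shift in (7) allows one time-invariant model to do this even when inputs repeat.

Combining Theorem 1 with Proposition 1, for affine dynamics and fixed $\ell<L$ we obtain
$$\rho_{N,T}(x)=(1+o(1))\,V^T_{1/L}(x)\qquad\text{if } N\ge E_T\text{ and }T\log(4NT)=o(n).\tag{9}$$

### C. Nonlinear dynamics

Nonlinearity can help the verifier, but the gain does not accumulate over time.

The following pair of examples will serve twice. Take a single input, a unit vector $e$ and a large constant $b$, and let
$$\begin{gathered}f^\pm(x)=(b\pm\ell|x|)\,e,\\ \mathcal T=\{x: b/2<\langle x,e\rangle<b+1\},\qquad\mathcal C=\{x:|\langle x,e\rangle|<b+1\}.\end{gathered}\tag{10}$$
Here $r(0)=0$, $c(0)=b+1$ and $r(be)=c(be)=1$. Hence $V^T_\gamma(0)=\gamma$ for $T\ge1$ and $\gamma\le b+1$.

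**Theorem 2 (Sharp gain from nonlinearity).** *Assume (4). For all $\ell$-Lipschitz dynamics, all target and constraint sets, and every $x$,*
$$\rho_{N,T}(x)\le\kappa\,V^T_{\hat\gamma}(x),\qquad\kappa:=\frac1{\sqrt\sigma\,(1-\sqrt\delta)} .$$
*Conversely, for $f^-$ in (10) and in every dimension, two calls certify the radius $V^1_{1/L}(0)/\sqrt\sigma$.*

*Proof.* Fix the calls and a plan. Take a weak point (5) and let $v=y-\bar x_t$. If $t=0$, the initial state $y$ defeats the plan, so assume $t\ge1$.

Let $h_0,\dots,h_{t-1}$ be orthogonal vectors with $|h_s|=\kappa\hat\gamma^{\,t-s}|v|$, and let $h_t=0$. Apply Lemma 2 with $F=\{\bar x_0,\dots,\bar x_t,v\}$. For each $s<t$ and each call $(z,a_s)$, put $\zeta=z-\bar x_s$ and include the pairs $(h_s,\zeta)$ and $(h_{s+1},\bar x_{s+1}-f_{a_s}(z))$. Set
$$X_s=\bar x_s+Jh_s\quad(s<t),\qquad X_t=y.$$
Then $|X_0-x|\le\kappa V^T_{\hat\gamma}(x)$. We check compatibility of the transitions $(X_s,a_s,X_{s+1})$.

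*Calls, $s<t-1$.* We have $|h_{s+1}|=L\sqrt{1-\delta}\,|h_s|$ and $|f_{a_s}(z)-\bar x_{s+1}|\le\ell|\zeta|$. Expanding the squares shows that $|X_s-z|^2-|X_{s+1}-f_{a_s}(z)|^2/L^2$ is at least the quantity (8).

*Calls, $s=t-1$.* Here $|X_s-z|^2\ge(|\zeta|-\eta|h_s|)^2+(1-\eta^2)|h_s|^2$. Cauchy–Schwarz with the unit vector $(\ell/L,\sqrt\sigma)$ gives
$$|X_s-z|\ge\frac\ell L|\zeta|+(\sqrt\sigma-2\eta)|h_s|=\frac\ell L|\zeta|+\hat\gamma|v|\ge\frac{|y-f_{a_s}(z)|}L .$$

*Two stages $s<s'$ with the same input.* Let $m=|\bar x_s-\bar x_{s'}|$, so that
$$|X_s-X_{s'}|^2=m^2+|h_s|^2+|h_{s'}|^2.$$
If $s'<t-1$, then $|X_{s+1}-X_{s'+1}|^2\le\ell^2m^2+|h_{s+1}|^2+|h_{s'+1}|^2$, and compatibility follows term by term. If $s'=t-1$, then $|X_{s+1}-X_t|^2\le(\ell m+|v|)^2+|h_{s+1}|^2$. Compatibility then follows from
$$(\ell m+|v|)^2\le L^2m^2+|v|^2/\sigma\le L^2\big(m^2+|h_{t-1}|^2\big).$$
Lemma 1 now gives the upper bound.

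For the converse, let $\varepsilon=(L^2-\ell^2)^{-1/2}=V^1_{1/L}(0)/\sqrt\sigma$. Call the two points $\pm\ell\varepsilon^2e$. Both calls return $(b-\ell^2\varepsilon^2)e$. Every $X\in B(0,\varepsilon)$ is at distance less than $\sqrt{\varepsilon^2+\ell^2\varepsilon^4}=L\varepsilon^2$ from one of the two points. Every consistent model therefore satisfies
$$b-(L^2+\ell^2)\varepsilon^2<\langle\tilde f(X),e\rangle<b+(L^2-\ell^2)\varepsilon^2=b+1.$$
For large $b$, we have $X\in\mathcal C$ and $\tilde f(X)\in\mathcal T\subset\mathcal C$. ∎

Thus, in the regime of (9), the largest possible gain over the Lipschitz certificate is asymptotically $1/\sqrt\sigma=L/\sqrt{L^2-\ell^2}$.

**Remark 1.** These bounds concern verifiers that use only calls and the constant $L$. The second-order cone certificate of [1] escapes them when it is supplied with further model knowledge, such as Taylor bounds. Probabilistic certificates such as [10] also fall outside their scope.

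## V. Certification with Arbitrary Feedback

So far, one plan had to serve the whole ball and every consistent model. We now ask only for a proof that the ball lies in the RA set. The controls and the arrival time may depend on the state and on the unknown model. A lower bound must then produce a single model that defeats every controller.

**Theorem 3 (Limit on certifying membership).** *Let $\mathcal T$ be convex. Let $1/L<\gamma<\min\{1,1/\ell\}$ and put $\delta=1-(\gamma L)^{-2}$. Let $\varepsilon>V_\gamma(x)$, let $T$ satisfy $\gamma^T\bar c<\varepsilon$, and put $K=\sum_{t=0}^T|\mathcal U|^t$. Suppose that*
$$4K(K+N)\le\exp\big((n-1)\delta^2/128\big).\tag{11}$$
*Then, for any $N$ calls, there are a consistent model $\tilde f$ and a state $X\notin\mathcal R(\tilde f)$ with $|X-x|\le13\varepsilon/\delta$.*

*Proof.* *A tree of losing states.* We build a tree with root $x$. A node $i$ of depth $t$ carries a state $\bar x_i$ and the scale $\varepsilon_i=\varepsilon\gamma^{-t}$, with $V_\gamma(\bar x_i)<\varepsilon_i$.

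If $c(\bar x_i)<\varepsilon_i$, the node is a leaf. We choose $v_i$ with $|v_i|\le\varepsilon_i$ and $\bar x_i+v_i\notin\mathcal C$.

Otherwise the node is internal. The Bellman equation gives $r(\bar x_i)<\varepsilon_i$, so we choose $v_i$ with $|v_i|\le\varepsilon_i$ and $\bar x_i+v_i\notin\mathcal T$. It also gives, for each control $u$, a disturbance $d$ with $V_\gamma(f_{(u,d)}(\bar x_i))<\varepsilon_i/\gamma$. We attach this successor by an edge labelled $(u,d)$.

All nodes of depth $T$ are leaves, so the tree has at most $K$ nodes.

*Hidden directions.* Since $\mathcal T$ is open and convex, each internal node $i$ has a hyperplane through $\bar x_i+v_i$ that misses $\mathcal T$. Choose a uniformly random unit vector $e_i$ parallel to this hyperplane, independently for each node. Set $H_i=(12\varepsilon_i/\delta)e_i$, and set $H_i=0$ at leaves.

Represent each call $(z,a)$ by an extra edge labelled $a$. It joins two new nodes with states $z$ and $f_a(z)$, both with $v=H=0$. For every node define
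$$X_i=\bar x_i+v_i+H_i.$$

Let $\eta=\delta/8$. For each internal node $i$ and each other node $j$, we require
$$|\langle e_i,\bar x_i-\bar x_j\rangle|\le\eta|\bar x_i-\bar x_j|,\qquad|\langle e_i,H_j\rangle|\le\eta|H_j|.$$
There are fewer than $2K(K+N)$ requirements. By (3), each fails with probability at most $2\exp(-(n-1)\eta^2/2)$. By (11), some choice satisfies them all, and we fix it.

For distinct nodes put $S_{ij}^2=|\bar x_i-\bar x_j|^2+|H_i|^2+|H_j|^2$. Expanding the square gives
$$\Big|\,|\bar x_i-\bar x_j+H_i-H_j|^2-S_{ij}^2\Big|\le2\eta S_{ij}^2=\tfrac\delta4S_{ij}^2.\tag{12}$$

*Compatibility.* Take distinct edges $i\to i'$ and $j\to j'$ with the same label. Then $i\ne j$ and $i'\ne j'$. We have $\ell<1/\gamma$, and each edge multiplies $|H|$ by at most $1/\gamma$. Hence
$$S_{i'j'}\le S_{ij}/\gamma=L\sqrt{1-\delta}\,S_{ij}.$$
Also, $|v_i|$ and $|v_{i'}|/L$ are at most $\delta|H_i|/12$, and likewise for $j$. By (12),
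$$\begin{aligned}|X_i-X_j|-\frac{|X_{i'}-X_{j'}|}L&\ge\Big(\sqrt{1-\tfrac\delta4}-\sqrt{1-\tfrac{3\delta}4}\Big)S_{ij}-\frac\delta6\big(|H_i|+|H_j|\big)\\&\ge\Big(\frac14-\frac{\sqrt2}6\Big)\delta S_{ij}\ \ge0.\end{aligned}$$
By Lemma 1, some consistent model maps $X_i$ to $X_{i'}$ along every edge.

Under this model, start at $X=X_{\rm root}$ and let the disturbance follow the tree. Any plan either stops at an internal node, which lies outside $\mathcal T$, or reaches a leaf, which lies outside $\mathcal C$. Thus $X\notin\mathcal R(\tilde f)$. Finally, $|X-x|\le\varepsilon+12\varepsilon/\delta\le13\varepsilon/\delta$. ∎

**Remark 2.** Theorem 3 can be expressed through $V_{1/L}$. Let $L>1$ and $0<L^{-T}\bar c\le V_{1/L}(x)$. Choose $\gamma$ so that $\delta=1/(T+2)$, with $T$ large enough for this $\gamma$ to be admissible. Then $(\gamma L)^{T+1}<2$, so (2) allows $\varepsilon=2V_{1/L}(x)$. Under (11), no ball of radius greater than $26(T+2)V_{1/L}(x)$ can be certified to lie in the RA set. Feedback then gains at most a factor linear in the horizon.

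## VI. The Cost of a Larger Discount Factor

We now allow exponentially many calls. For $1/L<\gamma<1/\ell$, define
$$\alpha:=\arcsin\frac\ell L,\qquad\beta:=\arcsin\frac1{\gamma L},\qquad\varphi:=\beta-\alpha\in(0,\pi/2).$$

**Theorem 4 (Sharp worst-case rate).** *Let $n\ge4$, $T\ge1$ and $1/L<\gamma<1/\ell$.*

*(a) There is a constant $C=C(\ell,L,\gamma)$ such that, for all $\ell$-Lipschitz dynamics, all target and constraint sets, and every $x$,*
$$N\ge C\,E_T\,n^2\log n\,(\sin\varphi)^{-n}\quad\Longrightarrow\quad\rho_{N,T}(x)\ge V^T_\gamma(x).$$

*(b) For $f^+$ in (10), if $N<2(\sin\varphi)^{1-n}$, then $\rho_{N,T}(0)<V^T_\gamma(0)$. Moreover, for any such calls, the RA set of some consistent model does not contain $B(0,V^T_\gamma(0))$.*

*Proof.* The substitution $\sin\psi=u\sin\varphi$ gives
$$\int_0^\varphi\sin^{n-2}\psi\,d\psi=\sin^{n-1}\varphi\int_0^1\frac{u^{n-2}\,du}{\sqrt{1-u^2\sin^2\varphi}}.$$
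The last integral increases with $\varphi$. Comparing with $\varphi=0$ and $\varphi=\pi/2$, the normalized measure of a cap of angular radius $\varphi$ in $S^{n-1}$ satisfies
$$\frac{\sin^{n-1}\varphi}{\pi n}\le\operatorname{cap}(\varphi)\le\frac{\sin^{n-1}\varphi}2.\tag{13}$$

*(a)* Böröczky and Wintsche [21] proved that $S^{n-1}$ can be covered by caps of any given acute radius so that no point is covered more than $400n\log n$ times. Let $\Omega$ be the set of centres of such a cover with radius $\varphi$. By (13),
$$|\Omega|\le400\pi n^2\log n\,(\sin\varphi)^{1-n}.$$

Put $\tau=\cos\beta/\cos\alpha$ and $\mu=\tau\cos\varphi$, both in $(0,1)$. The angle addition formulas give
$$1-2\mu+\tau^2=\frac{\sin^2\varphi}{\cos^2\alpha},\qquad\ell\tau+L\,\frac{\sin\varphi}{\cos\alpha}=L\sin\beta=\frac1\gamma.\tag{14}$$
Let $m$ be the least integer with $\mu^m\le\sin\beta$. It depends only on $\ell$, $L$ and $\gamma$.

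Take a plan attaining $V^T_\gamma(x)$, which we may assume is positive. Consider a transition $\bar x_s\to\bar x_{s+1}$ of this plan with input $a$, and let $\Delta=\gamma^{-s}V^T_\gamma(x)$. With this input, call the points
$$\bar x_s\qquad\text{and}\qquad\bar x_s+\tau\mu^j\Delta\,\omega\quad(0\le j<m,\ \omega\in\Omega).\tag{15}$$
We claim that every consistent model maps $B(\bar x_s,\Delta)$ into $B(\bar x_{s+1},\Delta/\gamma)$.

Let $|\xi|<\Delta$. If $|\xi|<\mu^m\Delta$, the call at $\bar x_s$ suffices, because $L\mu^m\le1/\gamma$. Otherwise $\mu R\le|\xi|<R$, where $R=\mu^j\Delta$ for some $j<m$. Choose $\omega\in\Omega$ within angle $\varphi$ of $\xi$. Then
$$|\xi-\tau R\omega|^2\le|\xi|^2-2\mu R|\xi|+\tau^2R^2<R^2(1-2\mu+\tau^2).$$
Passing through the call at $\bar x_s+\tau R\omega$ and using (14),
$$|\tilde f_a(\bar x_s+\xi)-\bar x_{s+1}|\le L|\xi-\tau R\omega|+\ell\tau R<R/\gamma\le\Delta/\gamma.$$
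This proves the claim. By induction and (1), the plan succeeds from all of $B(x,V^T_\gamma(x))$. The number of calls is at most $E_T(1+m|\Omega|)$.

*(b)* By continuity, there is $\gamma'\in(1/L,\gamma)$ whose angles $\beta'$ and $\varphi'$ still satisfy $N<2(\sin\varphi')^{1-n}$. Fix any $N$ calls. By (13), there is a point $X$ with $|X|=\gamma'$ whose angle with every nonzero called point is at least $\varphi'$. Every called point $z$ then satisfies
$$|X-z|^2\ge(\gamma'\cos\varphi'-|z|)^2+(\gamma'\sin\varphi')^2.$$
Cauchy–Schwarz with the unit vector $(\sin\alpha,\cos\alpha)$ gives
$$L|X-z|\ge L\gamma'\sin\beta'-\ell|z|=1-\ell|z|.$$
Since $\ell|X|<1$, we also have $\ell|z|-1\le\ell|X-z|\le L|X-z|$. Hence
$$|(b+1)e-f^+(z)|=\big|1-\ell|z|\big|\le L|X-z|.$$
By Lemma 1, some consistent model maps $X$ to $(b+1)e\notin\mathcal C$. For large $b$ we have $X\notin\mathcal T$, so $X$ lies outside the RA set of that model. Therefore $\rho_{N,T}(0)\le\gamma'<\gamma=V_\gamma^T(0)$. ∎

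**Remark 3.** Given a plan, the procedure (15) needs no prior guarantee on $\ell$. It uses only the inequalities $|f_a(z)-\bar x_{s+1}|\le\ell|z-\bar x_s|$ at the called points. The verifier can guess $\ell$ and check them.

**Remark 4.** The hard instance in (b) has a single stage. The theorem does not exclude smaller rates for particular systems, or when a constant factor in the radius may be given up.

## VII. Selecting a Time-Discount Factor

The results give a rule for choosing $\gamma$ when the goal is black-box certification. In the regime of (9), an optimal plan for $\gamma=1/L$, checked by its nominal rollouts, is asymptotically as good as any combination of plan and calls.

A larger discount factor can select a plan that is much harder to certify. Suppose the constraints are inactive, one plan arrives at stage $T$ with margin $1$, and another arrives at stage $1$ with margin just below $\gamma^{T-1}$. The discount $\gamma$ prefers the first plan, but its Lipschitz certificate is smaller by almost $(\gamma L)^{T-1}$.

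The upper end of the range is also significant. The condition $\gamma\ell<1$ is the one under which [1, Theorem 2] proves that $V_\gamma$ is Lipschitz continuous. The base $1/\sin\varphi$ in Theorem 4 diverges exactly as $\gamma\ell\uparrow1$.

**Running example (continued).** Take $T=15$, $N=10^9$ and $|\mathcal D|\le3$, so that $N\ge E_T$ and $\delta\approx780/n$. For $n=120{,}000$, Theorem 1 shows that a billion calls improve on the nominal rollouts by less than $6\%$, although the tube is over $200$ times too wide. For the $12$-dimensional system of [1], condition (4) fails and the theorem says nothing.

Theorem 4(a) applies in both cases. Up to polynomial factors, it uses the $n$-th power of the following number of calls per transition.

| $\gamma$ | $\downarrow 2/3$ | $0.7$ | $0.8$ | $0.9$ | $0.95$ |
|---|---|---|---|---|---|
| $1/\sin\varphi$ | $1.40$ | $2.15$ | $4.83$ | $17.4$ | $774$ |

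## VIII. Conclusion and Future Work

With distances as margins, the discounted RA value is a certified radius, and the discount factor determines its worst-case simulation cost. The factor $1/L$ needs only nominal rollouts. When $\ell<L$ and $T\log(4NT)=o(n)$, no plan-based certificate does asymptotically better on an affine system, and the best gain on a nonlinear system is $L/\sqrt{L^2-\ell^2}$. Larger discount factors have an explicit, optimal worst-case rate.

Three questions remain open. The first is whether the loss in Theorem 3 can be reduced, and whether convexity of the target is needed. The second is the optimal rate for nonlinear systems over long horizons when a constant factor in the radius may be lost. The third is which structural assumptions, such as sparse coupling between agents, remove the obstruction.
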